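\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\T}{\intercal}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\rlin}{\rho_{\rm lin}}
\newcommand{\rtv}{\rho_{\rm tv}}

\begin{document}

\title{Sharp thresholds for the sign stability of modular networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tree of stable scalar nodes joined by negative feedback with constant asymmetries is stable, however strong the feedback. We determine how much self-regulation preserves this property when each node is a module of dimension $d$, coupled componentwise to its neighbors through scalar gains. We compare the scalar self-regulation of each module with the maximum absolute row sum of its internal interactions. For linear time-invariant networks, the ratio needed in the worst case over all trees and gains is $(\frac12+o(1))\ln d$. If the gains may vary in time, with the asymmetries still constant, it is exactly $(1+\sqrt d)/2$, for linear and nonlinear modules alike. The metric compatibility condition of Angulo and Slotine thus gives the optimal ratio in the second case, and an exponentially conservative one in the first. The main step is to show that the Cayley transform of a feedback tree is a martingale transform.
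\end{abstract}

\section{Introduction}

Large biological and engineered networks are often assembled from modules, each with many internal variables. We may know that a module is stable in isolation, and whether it activates or inhibits its neighbors, without knowing the strength of these interactions. We would then like a condition, checked one module at a time, that guarantees stability for all interaction strengths and all network sizes.

For scalar nodes, the sign-stability criterion provides such a condition \cite{QR,MQ,May}, and it remains in use in the study of sparse ecosystems \cite{VNC}. Angulo and Slotine \cite{AS} used contraction theory \cite{LS} to carry it over to nonlinear time-varying systems. They found that the linear conditions need no change when reciprocal interactions keep a constant ratio, or \emph{asymmetry}. For modules they added the requirement that neighbors contract in \emph{compatible} metrics, and they remarked that without it the stability conditions cease to be local. Other criteria for modules adapt the couplings to the metrics \cite{KES}, restrict the strength of the couplings \cite{RBS,DJB}, or concern positive systems, for which sign stability excludes feedback \cite{Briat}. These results do not say whether compatibility is needed, or whether the linear and the time-varying criteria still agree for modules.

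This note answers both questions for modules that are coupled componentwise and whose self-regulation dominates their internal interactions. With time-varying gains, the dominance ratio obtained from compatible metrics cannot be lowered at all. For linear time-invariant networks it can be lowered from order $\sqrt d$ to $(\frac12+o(1))\ln d$, and no further. The resulting criterion is local, and it covers families of modules that have no compatible metrics.

Section II states the problem and the results, and Section III proves them. Section IV examines the roles of branching, cycles and nonlinearity. Section V concludes.

\section{Problem statement and main results}

Consider a finite tree with vertex set $V$, and let $\mathcal N_v$ be the set of neighbors of $v$. Each vertex carries a module with state $x_v\in\mathbb R^d$ and dynamics
\begin{equation}\label{system}
\dot x_v=-\alpha_vx_v+w_v(x_v,t)+\sum_{u\in\mathcal N_v}a_{vu}(t)\,x_u .
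\end{equation}
The constant $\alpha_v>0$ is the self-regulation of the module. The smooth map $w_v$ describes its internal interactions and has a bounded Jacobian $W_v=\partial w_v/\partial x_v$. The gains $a_{vu}$ are bounded continuous scalar functions, and on every edge
$$a_{uv}(t)=-b_{vu}\,a_{vu}(t)$$
for a constant asymmetry $b_{vu}=1/b_{uv}>0$. Following \cite{AS}, we call \eqref{system} a \emph{feedback chain}, although the tree may branch. The chain is linear time-invariant (LTI) if the gains are constant and $w_v=W_vx_v$ with $W_v$ constant.

The chain is \emph{contracting} if there are $C,\gamma>0$ such that any two solutions satisfy $\|x(t)-x'(t)\|\le Ce^{-\gamma(t-t_0)}\|x(t_0)-x'(t_0)\|$ for $t\ge t_0$. For an LTI chain this means that its matrix is Hurwitz. We write $\|\cdot\|_p$ for the $\ell_p$ norm and for the matrix norm it induces.

\begin{definition}
Module $v$ is $\rho$-dominant in $\ell_p$ if $\alpha_v>\rho\,\sup_{x_v,t}\|W_v\|_p$. The threshold $\rtv(p,d)$ is the infimum of the $\rho$ for which every feedback chain of such modules of dimension $d$ is contracting. The threshold $\rlin(p,d)$ is defined in the same way using LTI chains only.
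\end{definition}

Dominance is a strict inequality and chains are finite, so the threshold ratio itself guarantees contraction. An isolated module needs only $\rho=1$. For $p=\infty$ the norm of $W_v$ is its largest absolute row sum, so dominance is a form of diagonal dominance. For scalar nodes both thresholds equal $1$, by the criteria of \cite{QR} and \cite[Corollary 1]{AS}.

Our results are the following.

\begin{theorem}\label{thm:lin}
The threshold for LTI feedback chains satisfies:
\begin{itemize}
\item[(i)] As $d\to\infty$,
$$\tfrac12\ln d\le\rlin(\infty,d)\le\tfrac12\ln d+O\big(\sqrt{\ln d\,\ln\ln d}\big).$$
The lower bound holds for every $d$, and $\rlin(\infty,d)\le\frac e2\ln d$ for every $d\ge8$.
\item[(ii)] For $1<p<\infty$ and $p^*=\max\{p,\,p/(p-1)\}$,
$$\frac{p^*-1}{2}\le\sup_d\rlin(p,d)\le\frac{p^*}{2}.$$
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:tv}
For every $d\ge1$,
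$$\rtv(\infty,d)=\frac{1+\sqrt d}{2}.$$
Any smaller ratio fails on every tree with at least $2d^2$ vertices, for every assignment of opposite signs to reciprocal gains. The unstable chain can be chosen with constant linear modules, unit asymmetries, and smooth periodic gains that never vanish.
\end{theorem}

The couplings in \eqref{system} are multiples of the identity. The compatibility condition $M_vA_{vu}=A_{vu}M_u$ of \cite[Section IV-C]{AS} therefore asks for one metric in which all the modules contract. The Euclidean metric gives the upper bound in Theorem \ref{thm:tv}, and the lower bound shows that no other method can do better. For LTI chains the situation is different.

\begin{corollary}\label{cor}
Let $\rlin(\infty,d)<\alpha<(1+\sqrt d)/2$, which is possible for all large $d$. There is a family of fewer than $2d^2$ modules $\dot x=(-\alpha I+W)x$, with $\|W\|_\infty=1$, such that every LTI feedback chain built from them, with repetitions allowed, is contracting. These modules have no common quadratic Lyapunov function, and some feedback chain built from them with periodic gains is unstable.
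\end{corollary}

\noindent\emph{Example 1:} An LTI feedback chain is stable whenever $\alpha_v>2\|W_v\|_4$ for all $v$, whatever its size, its gains and the dimension of its modules. In terms of row sums, with $d=10^6$, the ratio $19$ suffices for all LTI chains and the ratio $6.9$ does not. With time-varying gains the threshold is $500.5$.

\smallskip

The proof of Theorem \ref{thm:lin} rests on an identity. After each node is rescaled, the Cayley transform of the gain matrix of a feedback chain is a martingale transform (Proposition \ref{prop:mart}). Martingale inequalities then take the place of a Lyapunov function. In the other direction, a martingale with a large transform produces an unstable chain.

Several ingredients are classical. The recursion \eqref{rec} is the usual one for Green functions on trees \cite{Keller}, and potentials of random walks on trees are related to conditional expectations in \cite{DMS}. The constant $p^*-1$ is Burkholder's \cite{B84,B91}. Martingale transforms in $\ell_1^d$ and $\ell_\infty^d$ are known to have norms of order $\ln d$ (see \cite{HNVW} for this theory), and our unstable chain adapts the standard martingale of shrinking uniform distributions. A loss of $\sqrt d$ for common quadratic metrics is familiar in discrete time \cite{AndoShih}. The construction of an antisymmetric matrix from a Gram identity in Section III-D follows an idea used in \cite{Rantzer}.

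\section{Proof of the main results}

Since the network is a tree, there are constants $\beta_v>0$ with $\beta_v=b_{vu}\beta_u$ on every edge. They form the diagonal metric of \cite{AS}. Replacing $x_v$ by $\sqrt{\beta_v}\,x_v$ makes the gains antisymmetric, $a_{uv}=-a_{vu}$, and changes neither $\alpha_v$ nor $\sup\|W_v\|_p$. We use this normalization in all the upper bounds. In an LTI chain we may also assume that the gains are nonzero, because a zero gain splits the chain in two.

\subsection{Feedback chains as martingale transforms.}

Choose a root $o$. Let $|v|$ be the depth of $v$, let $\pi(v)$ be its parent, and let $T_v$ consist of $v$ and its descendants. Sums over $c$ run over the children of $v$, and terms involving $\pi(o)$ are zero.

The sets $T_v$ and the singletons are called \emph{cells}. If $v$ has children, the cell $T_v$ splits into the \emph{parts} $\{v\}$ and $T_c$, one for each child. Given weights $\mu_v>0$ and a function $f:V\to\mathbb C^d$, we write $\mu(I)$ for the total weight of a cell $I$ and $f_I$ for the weighted average of $f$ over $I$. Thus $f_I$ is the weighted average of the $f_J$ over the parts $J$ of $I$, and repeated splitting defines a martingale.

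We say that $g$ is a \emph{transform} of $f$ if there are complex numbers $\zeta$ and $\zeta_I$ of modulus one such that
\begin{equation}\label{transform}
g_V=\zeta f_V,\qquad g_J-g_I=\zeta_I\,(f_J-f_I)\quad\text{for every part $J$ of every cell $I$.}
\end{equation}

\begin{proposition}\label{prop:mart}
Let the gains be constant, nonzero and antisymmetric, and let $z_v\in\mathbb C$ satisfy $\eta_v=\re z_v>0$. There are nonzero numbers $\psi_v\in\mathbb C$ with the following property. For any vectors $x_v\in\mathbb C^d$, put
$$y_v=z_vx_v-\sum_{u\in\mathcal N_v}a_{vu}x_u,\qquad
f(v)=\frac{(-1)^{|v|}\,y_v}{\eta_v\bar\psi_v},\qquad
g(v)=\frac{2\eta_vx_v-y_v}{\eta_v\psi_v}.$$
Then $g$ is a transform of $f$ for the weights $\mu_v=\eta_v|\psi_v|^2$. Moreover, with $\theta_v=(-1)^{|v|}\bar\psi_v/\psi_v$,
\begin{equation}\label{key}
g_J+\theta_vf_J=\frac{2x_v}{\psi_v}\qquad\text{for $J=T_v$ and for each part $J$ of $T_v$.}
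\end{equation}
\end{proposition}

If all $z_v$ equal $z$ and $S$ is the gain matrix, the map $y\mapsto2\eta x-y$ is the Cayley transform $(\bar z+S)(z-S)^{-1}$.

\begin{proof}
Write $a_v=a_{v\pi(v)}$, so that $y_v=z_vx_v-a_vx_{\pi(v)}+\sum_ca_cx_c$. Define $Z_v$ starting from the leaves, and $\psi_v$ starting from the root, by
\begin{equation}\label{rec}
Z_v=z_v+\sum_c\frac{a_c^2}{Z_c},\qquad \psi_o=1,\qquad \psi_c=\frac{a_c}{Z_c}\,\psi_v .
\end{equation}
By induction $\re Z_v>0$. Taking real parts gives
$$|\psi_v|^2\re Z_v=\mu_v+\sum_c|\psi_c|^2\re Z_c .$$
Hence $\mu(T_v)=|\psi_v|^2\re Z_v$, and $\mu(T_c)=|\psi_v|^2a_c^2\re(1/Z_c)$ for each child $c$ of $v$.

Next set
$$P_v=(-1)^{|v|}\psi_v\,(Z_vx_v-a_vx_{\pi(v)}),\qquad Q_v=\bar\psi_v\,(\bar Z_vx_v+a_vx_{\pi(v)}).$$
For a child $c$ of $v$, equation \eqref{rec} gives
$$P_c=(-1)^{|v|}\psi_v\Big(\frac{a_c^2}{Z_c}x_v-a_cx_c\Big),\qquad Q_c=\bar\psi_v\Big(\frac{a_c^2}{\bar Z_c}x_v+a_cx_c\Big).$$
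Subtracting, we find
$$P_v-\sum_cP_c=(-1)^{|v|}\psi_vy_v=\mu_vf(v),\qquad
Q_v-\sum_cQ_c=\bar\psi_v(2\eta_vx_v-y_v)=\mu_vg(v).$$
Therefore $P_v=\mu(T_v)f_{T_v}$ and $Q_v=\mu(T_v)g_{T_v}$. The same formulas give
$$Q_v+\theta_vP_v=2\bar\psi_v(\re Z_v)\,x_v,\qquad Q_c+\theta_vP_c=2\bar\psi_va_c^2\re(1/Z_c)\,x_v .$$
Dividing by $\mu(T_v)$ and $\mu(T_c)$ proves \eqref{key} for $J=T_v$ and $J=T_c$. For $J=\{v\}$ it follows from the definitions of $f$ and $g$.

Taking differences in \eqref{key} gives the second relation of \eqref{transform}, with $\zeta_{T_v}=-\theta_v$. The first holds with $\zeta=\bar Z_o/Z_o$, because $P_o=Z_ox_o$ and $Q_o=\bar Z_ox_o$.
\end{proof}

\subsection{From martingale inequalities to stability.}

Call $K$ a \emph{pointwise bound} for $(p,d)$ if the following holds for all trees and weights. Whenever $g$ is a transform of a function $f:V\to\mathbb C^d$ that is not identically zero, some vertex satisfies
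$$f(v)\ne0\qquad\text{and}\qquad\|g(v)\|_p\le K\|f(v)\|_p .$$

\begin{lemma}\label{lem:reduce}
If $K$ is a pointwise bound for $(p,d)$, then $\rlin(p,d)\le(1+K)/2$.
\end{lemma}

\begin{proof}
A real matrix has the same induced $\ell_p$ norm on $\mathbb R^d$ and on $\mathbb C^d$. To see this, apply the real bound to $\re(e^{i\phi}x)$ and average the $p$th powers over $\phi$, or maximize over $\phi$ if $p=\infty$.

Suppose that an LTI chain has an eigenvalue $s$ with $\re s\ge0$ and eigenvector $x$. Apply Proposition \ref{prop:mart} with $z_v=s+\alpha_v$, so that $y_v=W_vx_v$ and $\eta_v\ge\alpha_v$. If $f$ were identically zero, so would be $g$ by \eqref{transform}, and then $x$ by \eqref{key}. Hence some vertex has $y_v\ne0$ and $\|2\eta_vx_v-y_v\|_p\le K\|y_v\|_p$. At this vertex $x_v\neq0$ and
$$2\alpha_v\|x_v\|_p\le(1+K)\|y_v\|_p\le(1+K)\|W_v\|_p\|x_v\|_p .$$
So module $v$ is not $(1+K)/2$-dominant.
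\end{proof}

We use Burkholder's inequality in its complex form \cite{B91}. It states that if $(f_n)$ and $(g_n)$ are complex martingales for the same filtration, with $|g_0|\le|f_0|$ and $|g_n-g_{n-1}|\le|f_n-f_{n-1}|$ for all $n\geq1$, then
$$\mathbb E|g_n|^p\le(p^*-1)^p\,\mathbb E|f_n|^p,\qquad1<p<\infty .$$
Applying this to each coordinate of a transform and summing gives
$$\sum_v\mu_v\|g(v)\|_p^p\le(p^*-1)^p\sum_v\mu_v\|f(v)\|_p^p .$$
Thus $p^*-1$ is a pointwise bound, and Lemma \ref{lem:reduce} gives the upper bound in Theorem \ref{thm:lin}(ii). Since $\|W\|_p\le d^{1/p}\|W\|_\infty$, the choice $p=\ln d\ge2$ gives $\rlin(\infty,d)\le\frac e2\ln d$ for $d\ge8$.

Removing the factor $e$ requires a different argument. We follow a single nested sequence of cells, along which an exponential moment of $g$ stays bounded at a scale close to $\|f\|_\infty$. The function $\Psi$ below is the exponential limit of Burkholder's special function \cite{B91}.

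\begin{lemma}\label{lem:max}
Let $0<\varepsilon\le1/4$, $L=\lceil2/\varepsilon\rceil$ and $\Lambda=(2e^2/\varepsilon)^{1/\varepsilon}$. Then
$$K=\frac{\ln(2dL\Lambda/\varepsilon)}{(1-\varepsilon)(1-3\varepsilon)}$$
is a pointwise bound for $(\infty,d)$.
\end{lemma}

\begin{proof}
In this proof $\|\cdot\|=\|\cdot\|_\infty$.

\emph{Step 1: a concave function.} For $A\in\mathbb C$ and $B\in\mathbb R$, let
$$\Psi(A,B)=(1-|A|)\,e^{|A|+B}.$$
This function is $C^1$, because $(1-r)e^r$ has zero derivative at $r=0$. Consider a line $(A+\tau k,\,B+\tau l)$ with $k\ne0$ and $|l|\le|k|$, and put $r=|A+\tau k|$. Where $r>0$ we have $r''=(|k|^2-r'^2)/r$, and therefore
$$\frac{d^2\Psi}{d\tau^2}=e^{r+B+\tau l}\,\big[\,l^2-|k|^2-r\,(l+r')^2\big]\le0 .$$
Since $r$ vanishes at most once, $\Psi$ is concave on the line. Hence
\begin{equation}\label{tangent}
\Psi(A+k,B+l)\le\Psi(A,B)+\nabla\Psi(A,B)\cdot(k,l)\qquad\text{whenever }|l|\le|k| .
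\end{equation}

\emph{Step 2: a potential.} Let $j$ run over the coordinates and $\omega$ over the $L$th roots of unity. For a cell $I$ and a scale $R>0$, define
\begin{align*}
E_R(I)&=\frac1{dL}\sum_{j,\omega}\exp\frac{\re(\omega g_{I,j})}{R},\\
U_R(I)&=\frac1{dL}\sum_{j,\omega}\Psi\Big(\frac{f_{I,j}}R,\frac{\re(\omega g_{I,j})}R\Big),\\
\Phi_R(I)&=\frac{U_R(I)}{\Lambda}+\frac1\varepsilon\Big(1-\frac{\|f_I\|}R\Big).
\end{align*}
We always have $U_R\le E_R$. If $\|f_I\|\le(1-\varepsilon)R$, we also have $U_R(I)\ge\varepsilon E_R(I)$.

The increments of $f$ and $g$ from $I$ to its parts have weighted mean zero. By \eqref{transform}, \eqref{tangent} and the convexity of the norm, the weighted average of $\Phi_R$ over the parts of $I$ is at most $\Phi_R(I)$.

Call $I$ \emph{good at scale $R$} if $\|f_I\|\le(1-\varepsilon)R$ and $\Phi_R(I)\le3$. For such a cell the first term of $\Phi_R$ is positive and the second is at least $1$. Consequently
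\begin{equation}\label{good}
E_R(I)\le2\Lambda/\varepsilon,\qquad\|f_I\|\ge(1-3\varepsilon)R .
\end{equation}
Note also that a cell with $\|f_I\|=(1-2\varepsilon)R$ and $E_R(I)\le\Lambda$ is good.

\emph{Step 3: a good cell exists.} Choose a cell $I$ with $f_I\ne0$ that is maximal under inclusion. The averages of $f$, and hence of $g$, vanish on all cells strictly containing $I$. So $\|g_I\|=\|f_I\|$. At the scale $R=\|f_I\|/(1-2\varepsilon)$ we have $E_R(I)\le e\le\Lambda$, and $I$ is good.

\emph{Step 4: a good cell that splits has a good part.} Let $I$ be good at scale $R$. If every part satisfies $\|f_J\|\le(1-\varepsilon)R$, then a part minimizing $\Phi_R$ is good at the same scale.

Otherwise choose a part with $\|f_J\|>(1-\varepsilon)R$, and put $R'=\|f_J\|/(1-2\varepsilon)$. Then
$$\frac R{R'}\le\frac{1-2\varepsilon}{1-\varepsilon}\le1-\varepsilon,\qquad\|g_J-g_I\|=\|f_J-f_I\|\le2R'.$$
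Jensen's inequality and \eqref{good} give
$$E_{R'}(J)\le e^2E_{R'}(I)\le e^2E_R(I)^{R/R'}\le e^2(2\Lambda/\varepsilon)^{1-\varepsilon}\le\frac{2e^2}{\varepsilon}\Lambda^{1-\varepsilon}=\Lambda .$$
Hence $J$ is good at scale $R'$.

\emph{Step 5: conclusion.} Repeating Step 4, we reach a singleton $\{v\}$ that is good at some scale $R$. Since $\cos(\pi/L)\ge1-\varepsilon$, some pair $(j,\omega)$ satisfies $\re(\omega g_j(v))\ge(1-\varepsilon)\|g(v)\|$. Then \eqref{good} gives
$$(1-\varepsilon)\|g(v)\|\le R\ln(2dL\Lambda/\varepsilon),\qquad\|f(v)\|\ge(1-3\varepsilon)R>0,$$
which proves the lemma.
\end{proof}

The constant in Lemma \ref{lem:max} is
$$K=(1+O(\varepsilon))\big(\ln d+O(\varepsilon^{-1}\ln(1/\varepsilon))\big).$$
For large $d$ take $\varepsilon=\sqrt{\ln\ln d/\ln d}$. Lemma \ref{lem:reduce} then gives the upper bound in Theorem \ref{thm:lin}(i).

\subsection{Unstable chains with constant gains.}

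The transpose of the matrix of an LTI feedback chain is again the matrix of a feedback chain, with $W_v$ replaced by $W_v^\T$. Conjugate exponents therefore have the same threshold $\rlin$, and it suffices to treat $1\le p\le2$.

\begin{proposition}\label{prop:lower}
For $1\le p\le2$ and $d\ge2$,
\begin{equation}\label{lower}
\rlin(p,d)\ge\frac1{2p}\left(\frac{\ln d}{1+(1-1/p)^p\,(1+\ln d)}\right)^{1/p}.
\end{equation}
\end{proposition}

\begin{proof}
\emph{The tree.} For $1\le k\le d$, the vertices of level $k$ are the sequences $(j_d,j_{d-1},\dots,j_{k+1})$ of distinct indices from $\{1,\dots,d\}$. The root is the empty sequence and has level $d$. A vertex of level $k\ge2$ has $k$ children, obtained by appending an unused index. The leaves have level $1$, and at a leaf $j_1$ denotes the remaining index.

Let $\gamma_1=1$ and $\gamma_r=r^{1-1/p}-(r-1)^{1-1/p}$ for $r\ge2$. By concavity,
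\begin{equation}\label{gamma}
0\le\gamma_{r+1}\le(1-1/p)\,r^{-1/p}.
\end{equation}
For a vertex $v$ of level $k$, let $F_v\in\mathbb R^d$ have the entry $\gamma_r$ in position $j_r$ for each $r>k$, and the entry $k^{-1/p}$ in the $k$ unused positions. For $k\geq 2$ we have $\gamma_k+(k-1)^{1-1/p}=k^{1-1/p}$, and so $F_v=\frac1k\sum_cF_c$.

For $0<q\le1$ define, starting from the root,
$$\xi_v=q^{k-1}F_v-\xi_{\pi(v)} .$$
At a vertex of level $k\ge2$ this gives $\xi_v+\xi_{\pi(v)}=\frac qk\sum_c(\xi_c+\xi_v)$. At a leaf it gives $\xi_v+\xi_{\pi(v)}=F_v$. For $q<1$, it follows that $\xi$ is an equilibrium of
\begin{equation}\label{chain}
\begin{aligned}
\dot x_v&=-x_v+\frac1{1-q}\Big(\frac qk\sum_cx_c-x_{\pi(v)}\Big)&&\text{at level }k\ge2,\\
\dot x_v&=-x_v+W_vx_v-x_{\pi(v)}&&\text{at the leaves,}
\end{aligned}
\end{equation}
provided that $W_v\xi_v=F_v$ at every leaf. Children activate their parents and parents inhibit their children, so \eqref{chain} is an LTI feedback chain.

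\emph{The size of $\xi$ at a leaf.} Take first $q=1$. At a leaf $v$, the vector $\xi_v$ is the alternating sum of the vectors $F$ along the path to the root. Its entry in position $j_r$ is
$$D_r=\gamma_r\sum_{k=1}^{r-1}(-1)^{k-1}+\sum_{k=r}^d(-1)^{k-1}k^{-1/p}.$$
For odd $r<d$, inequality \eqref{gamma} gives
$$D_r-D_{r+1}=r^{-1/p}-\gamma_{r+1}\ge r^{-1/p}/p .$$
By convexity, $|D_r|^p+|D_{r+1}|^p\ge2(2p)^{-p}/r$. The sum of $2/r$ over odd $r<d$ is at least $\ln d$. Using \eqref{gamma} once more for $F_v$, we obtain
$$\|\xi_v\|_p^p\ge(2p)^{-p}\ln d,\qquad\|F_v\|_p^p=\sum_{r=1}^d\gamma_r^p\le1+(1-1/p)^p(1+\ln d).$$

\emph{The modules.} Let $\rho>0$ be smaller than the right-hand side of \eqref{lower}. By continuity, there is $q<1$ such that $\|\xi_v\|_p>\rho\|F_v\|_p$ at every leaf. Choose a vector $\ell_v$ of dual norm $1/\|\xi_v\|_p$ with $\ell_v^\T\xi_v=1$, and put $W_v=F_v\ell_v^\T$. Then $W_v\xi_v=F_v$ and $\|W_v\|_p<1/\rho$. All modules of \eqref{chain} are $\rho$-dominant, and the chain has a nonzero equilibrium. It is therefore not contracting.
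\end{proof}

A slight uniform decrease of the self-regulation preserves dominance and makes the zero eigenvalue positive. For $p=1$, the bound \eqref{lower} equals $\frac12\ln d$. For $1<p\le2$, it tends to $1/(2(p-1))=(p^*-1)/2$ as $d\to\infty$. Transposition completes the proof of Theorem \ref{thm:lin}.

\smallskip

\noindent\emph{Example 2:} The tree above has $d!$ leaves, but a small tree does almost as well. Let $p=1$ and $d=2^N$. Use the binary tree of dyadic intervals of $\{1,\dots,d\}$, let $F_v$ be the uniform probability vector on the interval $v$, and replace $q/k$ by $q/2$ in \eqref{chain}. A leaf lies in nested intervals $B_0\subset\dots\subset B_N$. At $q=1$, pair $\xi_v$ with the vector equal to $1$ on $B_0$ and to $(-1)^k$ on $B_k\setminus B_{k-1}$. This gives
$$\|\xi_v\|_1\ge\sum_{k=0}^N\Big(\frac13+\frac23\Big(-\frac12\Big)^k\Big)>\frac{N+1}3>0.48\ln d .$$
So chains of $2d-1$ modules already need a ratio above $0.48\ln d$.

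\subsection{Time-varying gains.}

We now prove Theorem \ref{thm:tv}. Put $\lambda=(1+\sqrt d)/2$.

\emph{Upper bound.} Given $x\in\mathbb R^d$, let $\sigma\in\{\pm1\}^d$ be a vector of its signs, and let $k$ be a coordinate of largest modulus. Then $\|x\|_1\|x\|_\infty=(\sigma^\T x)(\sigma_ke_k^\T x)$. For any vectors $\varphi$ and $\chi$, the eigenvalues of the symmetric part of $\varphi\chi^\T$ are at most $\frac12(\|\varphi\|_2\|\chi\|_2+\varphi^\T\chi)$. Hence
$$x^\T Wx\le\|W\|_\infty\|x\|_1\|x\|_\infty\le\lambda\|W\|_\infty\|x\|_2^2 .$$
Along the linearization of \eqref{system} the antisymmetric couplings cancel, and
$$\frac12\frac d{dt}\sum_v\|\delta_v\|_2^2\le-\sum_v\big(\alpha_v-\lambda\sup\|W_v\|_\infty\big)\|\delta_v\|_2^2 .$$
So every chain of $\lambda$-dominant modules is contracting.

\emph{Lower bound.} We first construct a growing mode with constant antisymmetric gains on the complete graph. Let $N$ be the power of two with $d\le N<2d$. Keeping $d$ columns of a Hadamard matrix of order $N$ gives vectors $\sigma_1,\dots,\sigma_N\in\{\pm1\}^d$ with $\sum_i\sigma_i\sigma_i^\T=NI$. Label $Nd<2d^2$ of the vertices by pairs $v=(i,k)$, and set
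$$\varphi_v=\sigma_i,\qquad\chi_v=\sqrt d\,\sigma_{ik}\,e_k,\qquad W_v=\varphi_v\chi_v^\T/\sqrt d .$$
Then $\|W_v\|_\infty=1$. At any remaining vertices let $\varphi_v$, $\chi_v$ and $W_v$ be zero. We have
$$\sum_v\varphi_v\varphi_v^\T=\sum_v\chi_v\chi_v^\T=Nd\,I,\qquad\sum_v\varphi_v\chi_v^\T=N\sqrt d\,I .$$

Let $\xi_v=\varphi_v+\chi_v$. Let $X$ be the matrix with rows $\xi_v^\T$, and $Y$ the matrix with rows $(\varphi_v-\chi_v)^\T$. The identities above give $Y^\T X=0$ and $X^\T X=\kappa I$ with $\kappa>0$. The antisymmetric matrix
$$S=\frac\lambda\kappa\,(XY^\T-YX^\T)$$
therefore satisfies $SX=-\lambda Y$. On the other hand,
$$W_v\xi_v=(1+\sqrt d)\,\varphi_v=\lambda\xi_v+\lambda(\varphi_v-\chi_v).$$
Writing $\mathcal W$ for the block-diagonal matrix of the $W_v$, we conclude that
\begin{equation}\label{eig}
(\mathcal W+S\otimes I)\,\xi=\lambda\xi .
\end{equation}

It remains to reproduce $S$ on the given tree. Fix $0<\alpha<\lambda$, give every module the self-regulation $\alpha$, and let
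$$\mathcal M_\tau=(e^{\tau S}\otimes I)\,e^{\tau(\mathcal W-\alpha I)} .$$
As $\tau\to0$, the matrix $(\mathcal M_\tau-I)/\tau$ tends to $\mathcal W+S\otimes I-\alpha I$. By \eqref{eig}, $\mathcal M_\tau$ has an eigenvalue $1+\tau(\lambda-\alpha)+o(\tau)$. Fix $\tau>0$ for which its spectral radius exceeds one.

The rotation $e^{\tau S}$ is a finite product of rotations in the coordinate planes of the edges of the tree. This follows by Givens elimination. Choose a leaf, and use edge rotations to clear its column, working from the most distant vertices towards that leaf, until the column is the corresponding coordinate vector. Then delete the leaf and repeat. Angles matter only modulo $2\pi$, so each can be given the sign prescribed for its edge.

Now let all gains vanish for a time $\tau$. Then perform these rotations one after another, each during a time $\delta$, using a gain equal to its angle divided by $\delta$. Repeat periodically. As $\delta\to0$ the monodromy matrix tends to $\mathcal M_\tau$, so its spectral radius exceeds one for some $\delta>0$. The monodromy matrix depends continuously on the gains in the $L^1$ norm over one period. We may therefore replace them by smooth periodic antisymmetric gains that have strictly the prescribed signs.

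The resulting chain is unstable, and its modules are $\rho$-dominant for every $\rho<\alpha$. Since $\alpha<\lambda$ was arbitrary, Theorem \ref{thm:tv} follows.

For Corollary \ref{cor}, take the $Nd$ modules just constructed. Their LTI chains are contracting because $\alpha>\rlin(\infty,d)$. The construction gives an unstable periodic chain on any tree with exactly $Nd$ vertices. A common quadratic Lyapunov function $x^\T Mx$ would make $\sum_vx_v^\T Mx_v$ decay along that chain, which is impossible.

\section{Discussion and extensions}

\subsection{The logarithm comes from branching.}

Without branching, the threshold for LTI chains is bounded independently of the dimension.

\begin{proposition}\label{prop:path}
An LTI feedback chain on a path is contracting if its modules are $4$-dominant in $\ell_p$, for any $1\le p\le\infty$ and any $d$.
\end{proposition}

\begin{proof}
Number the vertices $1,\dots,n$ along the path, with root $1$. Suppose there is an eigenvalue with $\re s\ge0$, and define $f$ and $g$ as in Lemma \ref{lem:reduce}. Write $F_v=f_{T_v}$ and $G_v=g_{T_v}$. Dominance and \eqref{key} give
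$$\|f(v)\|_p\le\frac{\|x_v\|_p}{4|\psi_v|}\le\frac{\|F_v\|_p+\|G_v\|_p}8 .$$
We show by induction that $F_v\ne0$ and $\|G_v\|_p\le3\|F_v\|_p$. These imply $\|f(v)\|_p\le\frac12\|F_v\|_p$.

If $x_1$ were zero, the eigenvalue equations would successively force $x_2=\dots=x_n=0$. So $x_1\ne0$, and $\|G_1\|_p=\|F_1\|_p>0$. For $v<n$ we have $F_{v+1}-F_v=\tau(F_v-f(v))$ with $\tau=\mu_v/\mu(T_{v+1})$. The induction hypothesis and \eqref{transform} give
$$\|F_{v+1}\|_p\ge(1+\tau/2)\|F_v\|_p,\qquad\|G_{v+1}\|_p\le(3+3\tau/2)\|F_v\|_p,$$
which completes the induction. At the last vertex $f(n)=F_n\ne0$, contradicting $\|f(n)\|_p\le\frac12\|F_n\|_p$.
\end{proof}

\subsection{Cascades and cycles.}

A network with opposite reciprocal signs and no cycle of length three or more is a cascade of feedback chains \cite[Proposition 2]{AS}. In the LTI case its matrix is block triangular, so Theorem \ref{thm:lin} holds unchanged for all such networks.

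Longer cycles change the answer even when the gains are exactly antisymmetric, a case in which they are harmless for scalar nodes. The upper bound of Section III-D applies to antisymmetric gains on any graph, and \eqref{eig} shows that it is attained with constant gains. For LTI networks with antisymmetric gains, the worst-case row-sum ratio is thus at most $4$ on paths, $(\frac12+o(1))\ln d$ on trees, and $(1+\sqrt d)/2$ on general graphs. By Theorem \ref{thm:tv}, time-varying gains make a long path as demanding as a general graph.

\subsection{Nonlinear modules with constant gains.}

Suppose that the gains are constant, the maps $w_v$ do not depend on time, and the modules are $\rlin(p,d)$-dominant in $\ell_p$. The Jacobian of \eqref{system} then stays in a compact set of Hurwitz matrices, so its inverse is uniformly bounded. By Hadamard's global inverse function theorem, the vector field is a diffeomorphism of the state space. For every constant additive input, the network therefore has exactly one equilibrium, and this equilibrium is locally exponentially stable.

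This argument does not give global contraction. For $p=\infty$, the contraction threshold of this intermediate class lies between those of Theorems \ref{thm:lin} and \ref{thm:tv}, and we have not determined it.

\section{Concluding remarks}

For scalar nodes with constant asymmetries, the same conditions govern the sign stability of time-invariant and of time-varying networks. For componentwise-coupled modules of dimension $d$, the row-sum ratios required in the two settings are $(\frac12+o(1))\ln d$ and $(1+\sqrt d)/2$. Compatible metrics give the best possible ratio when the gains are free to vary. For LTI networks, the absence of long cycles allows a far smaller ratio, which can still be checked one module at a time.

\end{document}
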